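# Minimax information loss estimation from contaminated Wishart matrices in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of $n$ cross-spectrum matrices is modelled as complex Wishart, of order $p$ with $L$ degrees of freedom. An adversary who has seen the sample replaces a fraction $\varepsilon<1/2$ of it. We determine the asymptotic minimax Kullback–Leibler loss for estimating the common mean when $n\to\infty$ and $p^2/L\ll n\ll p^2$. Measured relative to the loss of the uncontaminated average, and truncated at any large constant, it equals
$$\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon}\quad\text{for }\varepsilon\le\tfrac14,\qquad\qquad \frac{2(1-\varepsilon)}{1-2\varepsilon}\quad\text{for }\tfrac14\le\varepsilon<\tfrac12 .$$
One equivariant weighted average, computable in polynomial time without knowledge of $\varepsilon$, attains this value for every $\varepsilon$. The same curve holds for the mean of a standard normal vector whose dimension far exceeds the sample size. By comparison, when $L\ge p$ and $\varepsilon>0$, the trimmed estimates of Lind, Wiens and Yohai have worst-case relative loss of order at least $n$.

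*Keywords:* Adaptive estimation; Cross-spectrum matrix; Efficiency; Kullback–Leibler information; Least favourable contamination; Minimax risk

## 1. Introduction and Summary

In a multichannel electroencephalogram study, each subject's recording is often reduced to one cross-spectrum matrix. The matrices are then pooled, although some are spoiled by artefacts. Lind et al. (2013) sought a method of pooling that is both efficient and robust. They proposed two subsample averages, the Trimmed Minimum Information Loss (*TMIL*) and Minimum Information Loss Determinant (*MILD*) estimates. They studied breakdown theoretically, and bias and efficiency by simulation. This leaves open how much information must be lost when a given fraction of the matrices is bad, and which estimate loses no more than that.

Their data suggest the setting in which to ask. The case study has $n=68$ matrices of order $p=43$, each formed from $L=120$ vectors. The parameter has $p^2=1849$ real coordinates, far more than there are matrices. In such a setting the main effect of well hidden outliers is to magnify the sampling error. We compute the unavoidable magnification exactly, as $n\to\infty$ with $p^2/L\ll n\ll p^2$.

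Exact minimax results in robustness begin with Huber (1964). For high-dimensional means and covariances, the risk is generally known up to unspecified constants or logarithms; see Chen et al. (2018), Diakonikolas et al. (2019), Dalalyan and Minasyan (2022), and Peng and Neykov (2026). At a fixed contamination fraction in our setting, such bounds do not separate the contaminated problem from the clean one. Lee and Valiant (2022) found the exact constant of the sampling term for heavy-tailed data without contamination. Gupta et al. (2024) found that of the bias term under bounded covariance, for an infinite sample and $\varepsilon\to0$. Chao and Dobriban (2023) obtained exact risks under Wasserstein perturbations. We know of no earlier determination of the sampling term under replacement of a fixed fraction of the data.

Section 2 states the minimax theorem and describes the least favourable contamination, which changes form at $\varepsilon=1/4$. Section 3 constructs an estimate that is asymptotically minimax for all $\varepsilon<1/2$ at once. In particular, optimal protection against outliers costs no asymptotic efficiency on clean data. Section 4 returns to *TMIL* and *MILD*. Proofs are collected in the Appendix.

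## 2. The minimax information loss

A *clean* sample consists of independent matrices $S_1,\dots,S_n$. Each is the average of $L$ independent products $zz^*$, where $z$ is a centred circular complex normal $p$-vector with covariance $\Sigma_0>0$. The number $L$ is known.

We observe the sample after at most $m$ of its members have been replaced by arbitrary positive semidefinite Hermitian matrices. The positions and values of the replacements may depend on $\Sigma_0$, on the clean sample and on further randomness. Contamination of whole batches was studied for discrete data by Qiao and Valiant (2018).

We write $\|\cdot\|$ for the Euclidean norm of a vector or matrix and $\|\cdot\|_{op}$ for the operator norm. The information loss is
$$\Delta(\Sigma_0,\Sigma)=\operatorname{tr}(\Sigma^{-1}\Sigma_0)-\log|\Sigma^{-1}\Sigma_0|-p,$$
taken to be infinite unless $\Sigma>0$. Put $v=p^2/(nL)$. Limits are taken along sequences with
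$$n\to\infty,\qquad n/p^2\to0,\qquad v\to0,\qquad m/n\to\varepsilon\in[0,1/2). \tag{1}$$
These conditions allow $L<p$, in which case every clean matrix is singular. The average of a clean sample has loss $(1+o_P(1))v/2$, so we define the *relative loss*
$$\mathcal I(\hat\Sigma)=2\Delta(\Sigma_0,\hat\Sigma)/v .$$
Let
$$R(\varepsilon)=\begin{cases}\dfrac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon},&0\le\varepsilon\le1/4,\\[2ex] \dfrac{2(1-\varepsilon)}{1-2\varepsilon},&1/4\le\varepsilon<1/2.\end{cases}$$

**Theorem 1.** *Assume (1), and let suprema range over all $\Sigma_0>0$ and all ways of replacing at most $m$ matrices.*

*(i) The estimate $\hat\Sigma_{MMIL}$ of Section 3, which does not use $m$ or $\varepsilon$, satisfies*
$$\sup P\{\mathcal I(\hat\Sigma_{MMIL})>R(\varepsilon)+\theta\}\to0\qquad\text{for every }\theta>0 .$$

*(ii) Every sequence of estimates, even one that uses $m$, satisfies*
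$$\liminf\ \sup E\min\{\mathcal I(\hat\Sigma),\,9R(\varepsilon)\}\ge R(\varepsilon).$$

*Hence $\inf_{\hat\Sigma}\sup E\min\{\mathcal I(\hat\Sigma),M\}\to R(\varepsilon)$ for every fixed $M\ge9R(\varepsilon)$.*

Table 1 compares $R(\varepsilon)$ with the relative loss $1/(1-\varepsilon)$ of a statistician who is told which matrices are bad and averages the rest. Since $R(\varepsilon)=1+2\sqrt\varepsilon+O(\varepsilon)$, a few undetected outliers cost much more than their number suggests.

**Table 1.** Relative information loss.

| $\varepsilon$ | 0 | 0.01 | 0.05 | 0.10 | 0.25 | 0.40 |
|---|---|---|---|---|---|---|
| Bad matrices known | 1 | 1.01 | 1.05 | 1.11 | 1.33 | 1.67 |
| Minimax, $R(\varepsilon)$ | 1 | 1.22 | 1.58 | 1.92 | 3 | 6 |

**Example.** The following idealization explains the two branches. View the rescaled matrices as points $x_j$ with mean $\mu$. The clean errors $x_j-\mu$ are nearly orthonormal, so the clean points nearly form a regular simplex (Hall et al., 2005).

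Suppose that all $n$ points, good and bad, form such a simplex, so that none is suspect. Then $\mu$ may lie at distance $(n-m)^{-1/2}$ from the centroid of any $n-m$ points, in any direction orthogonal to their face. That centroid lies at distance $\{1/(n-m)-1/n\}^{1/2}$ from the overall centroid. The two distances can add, which gives the first branch.

For $\varepsilon>1/4$ a different sample is worse. It has a smaller simplex $C$ and two blocks $A_+,A_-$, each of $n\{1-1/(4\varepsilon)\}$ points. The blocks are reflections of each other through the centroid of $C$, and either one extends $C$ to a regular simplex. One block is bad, and the remaining outliers hide in $C$. This gives the second branch.

Both constructions use the adversary's knowledge of the clean sample. Canonne et al. (2023) showed that such knowledge matters in high-dimensional testing. Iverson et al. (2026) studied how far replacements can move an accurate estimate of a normal mean.

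## 3. The MMIL estimate

### 3.1. Computing the MMIL estimate

The first algorithm supplies a matrix $V$ with which to standardize the data. It is a version of the filter of Diakonikolas et al. (2019).

**Algorithm 1.**

*Initialization.* Set $w_j=1$ for all $j$.

*Iterative step.* Put $V=\sum w_jS_j/\sum w_j$ and $Y_j=V^{-1/2}S_jV^{-1/2}$. Choose a Hermitian $U$ with $\|U\|=1$ to maximize $\sum w_jy_j^2$, where $y_j=\operatorname{tr}U(Y_j-I)$. If the maximum is at most $n\sqrt v$, stop. Otherwise let $\tilde y$ be the median of all $n$ values $y_j$, and put $t_j=(y_j-\tilde y)^2$. Replace each $w_j$ by $w_j(1-t_j/\max_{i:w_i>0}t_i)$, and repeat.

The second algorithm assigns weights to points $x_1,\dots,x_n$ of a Euclidean space. It first builds a matrix $D$ that records their departure from a regular simplex. A nonzero entry of $D$ may be thought of as a conflict between two points, at least one of which is bad. It then computes scores $f_j$, as close to 1 as possible, such that conflicting points have scores with nonpositive sum. Individual entries are too noisy for this, so conflicts are detected through singular vectors.

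**Algorithm 2.** The input is $x_1,\dots,x_n$ and a tolerance $\gamma\in(0,1)$. Put $\beta=\sqrt\gamma$, let $k$ be the largest integer with $k^{k+2}\le1/\beta$, and put $\tau_l=k^{-l-1}$. Let $M=[\langle x_i,x_j\rangle]-I$.

*Step 1 (centring).* For indeterminates $w,\alpha\in\mathbb R^n$, put $W=\operatorname{diag}(w)$ and $N=WMW-\alpha w'-w\alpha'$. Consider the linear functionals $\mathcal L$ on polynomials of degree at most 4 in $(w,\alpha)$ that satisfy:

- $\mathcal L1=1$, and $\mathcal L(q^2)\ge0$ when $\deg q\le2$;
- $\mathcal L\{(w_j^2-w_j)q\}=\mathcal L\{(w_j\alpha_j-\alpha_j)q\}=0$ for all $j$ when $\deg q\le2$;
- $\mathcal L\{(\sum w_j-n/2)q^2\}\ge0$ when $\deg q\le1$;
- $\mathcal L(N^2)\preceq\gamma^2I$ and $\mathcal L\|\alpha\|^4\le(\|M\|_{op}+1)^4$.

These form a compact convex set. Choose a member that maximizes $\sum_j\min(\mathcal Lw_j,\beta)$. Put $\hat b_j=\mathcal L\alpha_j/\mathcal Lw_j$ if $\mathcal Lw_j\ge\beta/2$, and $\hat b_j=0$ otherwise. Set $D=M-\hat b\mathbf 1'-\mathbf 1\hat b'$.

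*Step 2 (scoring).* Maintain a list of vectors $q$, initially empty. Let $f$ always be the Euclidean projection of $\mathbf 1$ on the cone $\{f:q'f\le0\text{ for all listed }q\}$. For $s\ge0$ put
$$C_s=\{j:f_j>s+1/k\},\qquad O_s=\{j:f_j<-s\}.$$
For $l=0,\dots,k$ in turn, do the following.

- While some block of $D$ with rows $C_s$ and columns $O_s^c$ has operator norm above $\tau_l$, take its leading unit singular vectors $y,z$, extended by zeros. Add the vector with entries $q_j=y_j^2+z_j^2$ to the list.
- When no such block remains, record $f^{(l)}=f$.

Finally take $f=f^{(l)}$ and $\tau=\tau_l$, for the $l\in\{1,\dots,k\}$ that minimizes $\|f^{(l)}-f^{(l-1)}\|$.

*Step 3 (weighting).* Return $\omega_j=F((f_j-1/k)_+)$, where
$$F(x)=\frac{(1+2c)x}{1+c+cx},\qquad c=\frac1n\sum_j|f_j| . \tag{2}$$

**Definition 1.** Run Algorithm 1. Then apply Algorithm 2 to $x_j=Y_j/\sqrt{nv}$, with the trace inner product and $\gamma=(n/p^2)^{1/6}+v^{1/5}$. The Minimax Information Loss estimate is
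$$\hat\Sigma_{MMIL}=\sum_j\omega_jS_j\Big/\sum_j\omega_j .$$
If any step is undefined, the estimate is the sample average.

The weights depend on the data only through the numbers $\operatorname{tr}(V^{-1}S_iV^{-1}S_j)$, and we break ties by fixed rules applied to these. The estimate is therefore equivariant under $S_j\mapsto AS_jA^*$ for nonsingular $A$.

Algorithm 1 makes at most $n$ updates, and Step 2 lists at most $4k^2n$ vectors (Lemma 2). The computation thus consists of one semidefinite program of polynomial size and polynomially many eigenvalue problems and quadratic programs. This is the sense in which it takes polynomial time.

Step 1 is a moment relaxation (Lasserre, 2001), of the kind used for robust estimation by Kothari et al. (2018). Spreading the values $\mathcal Lw_j$ so as to cover the clean points follows Karmalkar et al. (2019). For an actual graph of conflicts, the level sets in Step 2 correspond to the matching skeleton of Goel et al. (2012).

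### 3.2. Minimax properties

Theorem 1(i) rests on a deterministic statement.

**Theorem 2.** *Let $n\to\infty$, $\gamma\to0$ and $m/n\to\varepsilon<1/2$. Suppose that there are a point $\mu$ and a set $G$ of $n-m$ indices with*
$$\big\|[\langle x_i-\mu,x_j-\mu\rangle]_{i,j\in G}-I\big\|_{op}\le\gamma .$$
*The other points are arbitrary. Then the weights of Algorithm 2 eventually have positive sum, and $\hat\mu=\sum\omega_jx_j/\sum\omega_j$ satisfies*
$$\limsup\ n\|\hat\mu-\mu\|^2\le R(\varepsilon).$$

The same arguments solve the normal location problem.

**Theorem 3.** *Let the clean sample consist of $n$ independent $N(\mu,I_d)$ vectors, of which at most $m$ are replaced as in Section 2 by arbitrary vectors. Suppose that $n\to\infty$, $n/d\to0$ and $m/n\to\varepsilon<1/2$. Then the conclusions of Theorem 1 hold for $\mathcal I=n\|\hat\mu-\mu\|^2/d$, with suprema over $\mu\in\mathbb R^d$ and all contaminations. The optimal weights come from Algorithm 2, applied to the data divided by $\sqrt d$ with $\gamma=(n/d)^{1/3}$.*

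## 4. The TMIL and MILD estimates revisited

Both estimates of Lind et al. (2013) are averages $\bar S_H$ of subsamples $H$ of a given size $h$. For *TMIL*, $H$ minimizes $\sum_{j\in H}\Delta(S_j,\bar S_H)$. For *MILD*, it minimizes $|\bar S_H|$ among positive definite averages.

**Proposition 1.** *Assume (1), $L\ge p$ and $n/2\le h\le n$. For either estimate:*

*(i) on clean samples, $\mathcal I=n/h+o_P(1)$;*

*(ii) if $\varepsilon>0$, there are a constant $c_\varepsilon>0$ and a contamination under which $P(\mathcal I\ge c_\varepsilon n)\to1$.*

Part (i) agrees with their simulations, in which $n=100$, $p=30$, $L=60$ and $h=50$. On clean samples their Tables 1 and 2 report scaled root mean squared errors of 12.87 for the average, 18.49 for *TMIL* and 18.61 for *MILD*. The squared ratios are 2.06 and 2.09, against a predicted value of 2.

Our results are asymptotic, and they do not cover $n$ of order $p^2$ or larger. The tolerances in Section 3 were chosen for the proofs and decrease very slowly. We have not implemented the estimate, and we make no claim about its accuracy or breakdown point in finite samples.

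## Appendix. Derivations

For a vector $a$ and an index set $J$, write $a(J)=\sum_{j\in J}a_j$, and let $a_J$ be $a$ with its entries outside $J$ set to zero. Blocks of $D$ are written $D_{HJ}$. In the setting of Theorem 2, let $K=[\langle x_i-\mu,x_j-\mu\rangle]_{i,j\le n}$. The proof of that theorem needs three lemmas.

**Lemma 1.** *Under the hypotheses of Theorem 2, and after at most $2\beta n$ indices are deleted from $G$, there is $a\in\mathbb R^n$ with*
$$K=I+D+a\mathbf 1'+\mathbf 1a',\qquad\|a_G\|=O(\beta/\sqrt n),\qquad\|D_{GG}\|_{op}=O(\beta).$$

**Proof.** Put $b_j=\langle x_j,\mu\rangle-\|\mu\|^2/2$, so that $K-I=M-b\mathbf 1'-\mathbf 1b'$. The identity then holds with $a=\hat b-b$.

Evaluation at $(w,\alpha)=(\mathbf 1_G,b_G)$ is a feasible functional $\mathcal L_0$. For the last constraint, note that $\|b_G\|\le\|b_G\mathbf 1_G'+\mathbf 1_Gb_G'\|_{op}\le\|M\|_{op}+\gamma$.

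Replacing the maximizer $\mathcal L$ by $(1-\beta)\mathcal L+\beta\mathcal L_0$ lowers each term of the objective by at most $\beta^2$. It raises by at least $\beta/2$ each term with $j\in G$ and $\mathcal Lw_j<\beta/2$. So there are at most $2\beta n$ such indices. We delete them at the end of the proof.

Let $W_0=\operatorname{diag}(\mathbf 1_G)$, $N_0=W_0(K-I)W_0$ and $z=W_0(\alpha-Wb)$. As polynomials,
$$W_0NW_0=WN_0W-zw_G'-w_Gz' .$$
Multiply by $z'$ on the left and $\mathbf 1$ on the right, and apply $\mathcal L$. The second constraint lets us replace $w_jz_j$ by $z_j$, and we obtain
$$\mathcal L\{\|z\|^2w(G)\}+\mathcal L\{(\mathbf 1'z)^2\}=\mathcal L(z'N_0w)-\mathcal L(z'N\mathbf 1_G).$$
Now
$$w(G)=\Big(\sum_j w_j-\frac n2\Big)+\sum_{j\notin G}(1-w_j)+\Big(\frac n2-m\Big),$$
and $\mathcal L\{(1-w_j)z_i^2\}=\mathcal L\{(1-w_j)^2z_i^2\}\ge0$. So the left side is at least $(n/2-m)\mathcal L\|z\|^2$. By the Cauchy–Schwarz inequality for $\mathcal L$, the right side is at most $2\gamma(n\mathcal L\|z\|^2)^{1/2}$. Hence
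$$\|\mathcal Lz\|\le(\mathcal L\|z\|^2)^{1/2}=O(\gamma/\sqrt n).$$
At each retained index $a_j=\mathcal Lz_j/\mathcal Lw_j$, with $\mathcal Lw_j\ge\beta/2$. This bounds $a_G$, and the bound on $D_{GG}$ follows from the identity. □

**Lemma 2.** *Step 2 lists at most $4k^2n$ vectors. With $\psi=\mathbf 1-f$, its output satisfies:*

*(a) $\psi\ge0$, $f'\psi=0$ and $\|f\|^2\le n$;*

*(b) $\|D_{C_sO_s^c}\|_{op}\le\tau$ for all $s\ge0$;*

*(c) $\psi(H)\le\psi(J^c)+7n/\sqrt k$ whenever $\|D_{HJ}\|_{op}\le3\tau$.*

**Proof.** At all times $f$ is a projection on a cone. Thus $\mathbf 1-f$ is a nonnegative combination of the listed vectors and is orthogonal to $f$. This gives (a) and $\|\mathbf 1-f\|^2\le n$. Part (b) is the stopping rule.

The cones decrease, so for any later value $\tilde f$ of $f$,
$$\|\mathbf 1-\tilde f\|^2\ge\|\mathbf 1-f\|^2+\|f-\tilde f\|^2 .$$
A new vector has $q'f>1/k$ and $\|q\|\le2$, so it moves $f$ by at least $1/(2k)$. This bounds the length of the list. The same inequality gives $\|f^{(l)}-f^{(l-1)}\|^2\le n/k$ for the selected $l$.

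For (c), consider a vector $q$ listed by the end of stage $l-1$. It arose from a block $\tilde D$ of $D$, extended by zeros, with
$$\tilde Dz=\lambda y,\qquad\tilde D'y=\lambda z,\qquad\lambda=\|\tilde D\|_{op}>k\tau .$$
Splitting $z=z_J+z_{J^c}$ gives $\|y_H\|\le3/k+\|z_{J^c}\|$. Since $D$ is symmetric, also $\|z_H\|\le3/k+\|y_{J^c}\|$. Hence $q(H)\le q(J^c)+12/k$.

The entries of each $q$ sum to 2, so the coefficients representing $\mathbf 1-f^{(l-1)}$ sum to at most $n/2$. Thus (c) holds for $f^{(l-1)}$ with error $6n/k$. Passing to $f^{(l)}$ adds at most $n/\sqrt k$. □

For $t>0$ and $\zeta\ge0$ define
$$T(t)=\frac{(1+t)^2}{t},\qquad u(\zeta)=\inf_{t>0}\{1+t+T(t)\zeta\}.$$
The function $u$ is concave. For $\zeta>0$ the infimum is attained at $t=\sqrt{\zeta/(1+\zeta)}$, where $u(\zeta)=(1+t)/(1-t)$ and $u'(\zeta)=T(t)$. The next lemma is the reason that the single weight function (2) serves for every $\varepsilon$.

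**Lemma 3.** *Let $0\le\delta\le\varepsilon<1/2$, $c=1-2\delta$, $U=1+2c$ and $\chi=1/U$. Let $\eta\in[0,\varepsilon]$ and $\xi\in[0,\delta]$ be random variables with $E(\eta+\chi\xi)\le\varepsilon-\delta$. Then $\bar u=E\,u\{\eta/(1-\varepsilon-\xi)\}$ satisfies*
$$\bar u+\frac{(\bar u-U)_+^2}{4U}\le cR(\varepsilon).$$

**Proof.** The case $\varepsilon=0$ is immediate. Otherwise write $R=R(\varepsilon)$, $h=1-\varepsilon$, $g=1-2\varepsilon$ and
$$\ell(t)=1+t+T(t)(\varepsilon-\delta)/h .$$
For $t_0=\min(\sqrt\varepsilon,g)$ we have $1+t_0+T(t_0)\varepsilon/h=R$. Also $T(t_0)/h$ equals $R/t_0\ge2R$ when $\varepsilon\le1/4$, and equals $2R$ otherwise. Therefore
$$\ell(t_0)\le cR. \tag{A.1}$$
If $\delta=\varepsilon$ then $\bar u=1$, and (A.1) suffices. So suppose $\delta<\varepsilon$, and put
$$\nu=1-\delta,\qquad s=\sqrt{(\varepsilon-\delta)/\nu},\qquad r=\sqrt{\varepsilon/\nu},\qquad d=r^2-s^2,\qquad t=\min(s,1-r).$$
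Then $0<s\le r<1$, and
$$h=\nu(1-s^2),\qquad h-\delta=\nu(1-r^2),\qquad\frac1\nu=1+d,\qquad U=4\nu-1=\frac{3-d}{1+d}.$$

*A linear majorant.* We claim that, with $\zeta=\eta/(h-\xi)$,
$$u(\zeta)\le1+t+T(t)(\eta+\chi\xi)/h. \tag{A.2}$$
Since $\eta+\chi\xi=h\zeta-\xi(\zeta-\chi)$, this is clear when $\zeta\le\chi$. Otherwise $\eta+\chi\xi\ge(h-\delta)\zeta+\chi\delta$. It is therefore enough to show that
$$\phi(\zeta)=u(\zeta)-1-t-T(t)\{(h-\delta)\zeta+\chi\delta\}/h$$
is nonpositive on $[0,\zeta_1]$, where $\zeta_1=\varepsilon/(h-\delta)=r^2/(1-r^2)$. Its maximum is not at 0, because $u'(0+)=\infty$.

At an interior maximum, $\tilde t=\sqrt{\zeta/(1+\zeta)}\le r$ satisfies $T(\tilde t)=T(t)(h-\delta)/h$. As $T$ decreases on $(0,1)$, we have $\tilde t\ge t$. Then
$$\phi(\zeta)=(\tilde t-t)\Big\{1-\chi\Big(\frac1{t\tilde t}-1\Big)\Big\}\le0,$$
because $t\tilde t\le(1-r)r\le1/4$ and $\chi\ge1/3$.

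At the right endpoint,
$$\phi(\zeta_1)=\frac{1+r}{1-r}-1-t-T(t)\frac{r^2+\chi d}{1-s^2}.$$
Substituting $\chi=(1+d)/(3-d)$ and factorizing gives
$$\phi(\zeta_1)=\begin{cases}-\dfrac{2(r-s)(1-r-s)\{(2+s)r-s(1-s)\}}{s(1-s)(1-r)(3-d)},&t=s\le1-r,\\[2.5ex]-\dfrac{3(s^2-t^2)^2}{t(1-s^2)(3-d)},&t=1-r.\end{cases}$$
Both expressions are nonpositive, which proves (A.2). Taking expectations,
$$\bar u\le\ell(t)=\frac{1+s^2+t+s^2/t}{1-s^2}.$$

*The case $s\le1-r$.* Here $t=s$ minimizes $\ell$, so $\bar u\le cR$ by (A.1). Moreover $\ell(s)=(1+s)/(1-s)\le U$, since this inequality is equivalent to $r^2\le(1-s)^2$. The lemma follows.

*The case $s>1-r$.* Here $t=1-r<1/2$ and $e=s^2-t^2>0$. From $1/\nu=2(1-t)-e$ and $g=\nu\{2t(1-t)-e\}$ we obtain
$$t-g=\nu e(1-t)>0 .$$
Thus $\varepsilon>1/4$ and $t_0=g$. By (A.1),
$$cR-\ell(t)\ge\ell(g)-\ell(t)=\frac{(t-g)(s^2-tg)}{tg(1-s^2)}\ge\frac{\nu(1-t)e^2}{tg(1-s^2)}. \tag{A.3}$$
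Next,
$$\ell(t)=\frac{1+t}{1-t}\Big\{1+\frac e{t(1-s^2)}\Big\},\qquad U=\frac{1+t+2\nu e}{1-t}.$$
Since $2\nu(1-s^2)=1+g$, their difference is $e(1-tg)/\{t(1-t)(1-s^2)\}$. Hence
$$\frac{(\ell(t)-U)^2}{4U}\le\frac{e^2}{4t^2(1-t^2)(1-s^2)^2}. \tag{A.4}$$
The right side of (A.3), divided by that of (A.4), is
$$\frac{2(1+g)t}{g}(1-t)(1-t^2)\ge2(1-t^2)^2>1.\qquad\square$$

**Proof of Theorem 2.** Replace $G$ by the smaller set of Lemma 1, which does not change $\varepsilon$. Consider the two measures that put mass $1/n$ at each $f_j$, for $j\in G$ and for $j\notin G$ respectively. By Lemma 2(a), every subsequence has a further subsequence along which they converge weakly, together with their first absolute moments. It suffices to argue along such a subsequence.

Call the limits $P^G$ and $P^B$. They are measures on $(-\infty,1]$ with masses $1-\varepsilon$ and $\varepsilon$. Put $P=P^G+P^B$. From now on $F_n$ denotes the function in (2), while $c=\int|x|\,dP$ and $F$ denote the limits. Put $\delta=(1-c)/2$, $U=1+2c$ and $\chi=1/U$.

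*Symmetry of the scores.* Parts (b) and (c) of Lemma 2 give, for almost every $s>0$,
$$\int_{x>s}(1-x)\,dP\le\int_{x<-s}(1-x)\,dP .$$
The integrals of the two sides over $s$ are $\int x_+(1-x)\,dP$ and $\int x_-(1-x)\,dP$. By $f'\psi=0$ and Fatou's lemma, the second is at most the first. So equality holds for almost every $s$. That is, the measure $(1-x)P(dx)$ is symmetric about 0. In particular, $P$ is supported in $[-1,1]$.

Let $\varphi(y)=(1+c)/(1+c+cy)$ and
$$\Psi(x)=\varphi(|x|)(1-x)=1-F(x_+)+\chi F(x_-).$$
Put $\sigma=\int F(x_+)\,dP$ and $\sigma_-=\int F(x_-)\,dP$. Integrate the odd functions $\operatorname{sgn}x$, $\ \varphi(|x|)\operatorname{sgn}x$ and $F(|x|)\varphi(|x|)\operatorname{sgn}x$ against the symmetric measure. This gives
$$P(x>0)-P(x<0)=c=\sigma+\chi\sigma_-,\qquad\int F(x_+)^2\,dP\le\sigma-\sigma_-. \tag{A.5}$$
Consequently $P(x<0)\le\delta$ and $c/2\le\sigma\le c$.

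*The weight left on bad points.* Let $Q_s=C_s\cup(G\setminus O_s)$. Since $\beta\le\tau/k$, Lemmas 1 and 2(b) show that for large $n$,
$$\|D_{Q_sQ_s}\|_{op}\le3\tau\qquad\text{for all }s\ge0. \tag{A.6}$$
Apply Lemma 2(c) with $H=J=Q_s$, pass to the limit, and cancel the two tails by symmetry. For almost every $s>0$,
$$\int_{|x|\le s}(1-x)\,dP^G\le\int_{|x|\le s}(1-x)\,dP^B .$$
Because $\varphi$ is positive and nonincreasing, a mixture of these inequalities gives
$$\int\Psi\,dP^B\ge\tfrac12\int\Psi\,dP=\delta+\chi\sigma_- .$$
Put $\eta_s=P^B(x>s)\le\varepsilon$ and $\xi_s=P^G(x<-s)\le\delta$. Regard $F$ as a distribution function on $[0,1]$. The last inequality then reads
$$\int_0^1(\eta_s+\chi\xi_s)\,dF(s)\le\varepsilon-\delta. \tag{A.7}$$
Thus $\delta\le\varepsilon$ and $\sigma>0$. Also
$$P^G(x>0)\ge\sigma-(\varepsilon-\delta)\ge1/2-\varepsilon>0. \tag{A.8}$$

*The harm they can do.* Fix $s$ and let $\tilde a=a_{C_s\setminus G}$. The matrix $K$ is positive semidefinite. By Lemma 1 and (A.6), so is the restriction to $Q_s$ of $(1+o(1))I+\tilde a\mathbf 1'+\mathbf 1\tilde a'$, uniformly in $s$. The least eigenvalue of its rank-two part is $\mathbf 1'\tilde a-\|\tilde a\||Q_s|^{1/2}$.

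Put $t^2=|C_s\setminus G|/|Q_s|$. Then $\mathbf 1'\tilde a\le t\|\tilde a\||Q_s|^{1/2}$, and therefore
$$a(C_s)\le(1+o(1))\frac t{1-t}+O(\beta).$$
By (A.8), $t$ stays away from 1, uniformly in $s$. For almost every $s$ we have $t^2/(1-t^2)\to\eta_s/(1-\varepsilon-\xi_s)$. Since $a'\omega=\int_0^1a(C_s)\,dF_n(s)$, bounded convergence gives
$$\limsup\,(1+2a'\omega)\le\bar u,\qquad\bar u=\int_0^1u\Big(\frac{\eta_s}{1-\varepsilon-\xi_s}\Big)dF(s).$$

*Conclusion.* The vector $\omega$ is supported on $C_0$, so $|\omega'D\omega|\le\tau\|\omega\|^2$. Hence
$$\omega'K\omega=(1+o(1))\|\omega\|^2+2(\mathbf 1'\omega)(a'\omega).$$
Now $\|\hat\mu-\mu\|^2=\omega'K\omega/(\mathbf 1'\omega)^2$ and $\mathbf 1'\omega/n\to\sigma$. Write $c/\sigma=1+y$, with $y\ge0$. By (A.5),
$$\limsup\ n\|\hat\mu-\mu\|^2\le\frac{\bar u}\sigma-\frac{U(c-\sigma)}{\sigma^2}=\frac{\bar u+(\bar u-U)y-Uy^2}c\le\frac1c\Big\{\bar u+\frac{(\bar u-U)_+^2}{4U}\Big\}.$$
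By (A.7) and Lemma 3, this is at most $R(\varepsilon)$. □

We now turn to Wishart samples.

**Lemma 4.** *Assume (1) and $\Sigma_0=I$, and put $\theta=(n/p^2)^{1/5}$. With probability tending to one, a clean sample satisfies*
$$\Big\|\sum_jc_j(S_j-I)\Big\|^2=(1+O(\theta))\,nv\sum_jc_j^2\qquad\text{uniformly in }(c_j)\in\mathbb R^n.$$

**Proof.** We use the following case of Adamczak et al. (2011; Theorem 3.3 of the arXiv version). Let $X_1,\dots,X_n$ be independent centred vectors in $\mathbb R^d$, with $n\le d$, whose unit linear forms have uniformly bounded subexponential norms. Then for $\theta\in(0,1)$,
$$\big\|[\langle X_i,X_j\rangle/d]-I\big\|_{op}\le C\sqrt{n/d}\,\log(e\sqrt{d/n})+\theta,$$
except with probability at most $Ce^{-\sqrt n/C}+2P(\max_j|\,\|X_j\|^2/d-1|\ge\theta)$.

Take $X_j=\sqrt L(S_j-I)$ and $d=p^2$. A unit linear form in $X_j$ is a combination of independent centred exponential variables whose squared coefficients sum to 1. So the tail condition holds, and $\Phi=\|X_1\|^2$ has mean $p^2$.

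The variable $\Phi$ is a quartic polynomial in normal variables, and its squared gradient is at most $C(\operatorname{tr}S_1)\Phi$. The Gaussian Poincaré and hypercontractive inequalities give $\operatorname{var}\Phi=O(p^3)$, and then $E(\Phi/p^2-1)^4=O(p^{-2})$. The last probability above is therefore $O(np^{-2}\theta^{-4})=O(\theta)$. □

**Proof of Theorem 1(i).** By equivariance take $\Sigma_0=I$. Work on the event of Lemma 4, which does not involve the contamination. Let $G$ index $n-m$ unreplaced matrices. For large $n$ and all Hermitian $A$,
$$\sum_{j\in G}\{\operatorname{tr}A(S_j-I)\}^2\le2nv\|A\|^2 .$$

We show by induction that $w(G)\ge n/4$ throughout Algorithm 1. While this holds, $V\succeq n^{-1}\sum_Gw_jS_j\succeq I/5$. So for any unit Hermitian $U$, with $y_0=\operatorname{tr}U(V^{-1}-I)$,
$$\sum_{j\in G}(y_j-y_0)^2\le50nv. \tag{A.9}$$
At least $n/2-m$ of these $y_j$ lie weakly on each side of the median. Hence $(\tilde y-y_0)^2=O(v)$ and $\sum_Gt_j=O(nv)$.

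If the algorithm does not stop, then $\sum w_jt_j\ge\sum w_jy_j^2>n\sqrt v$, because $\sum w_jy_j=0$. Thus only a fraction $O(\sqrt v)$ of the weight removed in each update belongs to $G$. The total weight removed is at most $n$, and the induction is complete.

At termination $\sum w_jy_j^2\le n\sqrt v$ for every unit $U$. With (A.9) and $w(G)\ge n/4$, this gives $\|V^{-1}-I\|=O(v^{1/4})$. Standardizing by $V$ therefore changes all Euclidean norms by a factor $1+O(v^{1/4})$.

By Lemma 4, the hypothesis of Theorem 2 now holds with $\mu=V^{-1}/\sqrt{nv}$. That theorem applies to every sequence of data sets. So, uniformly over contaminations,
$$\|\hat\Sigma_{MMIL}-I\|^2\le(R(\varepsilon)+o(1))v .$$
Finally, $2\Delta(I,\Sigma)=(1+O(\|\Sigma-I\|))\|\Sigma-I\|^2$ as $\|\Sigma-I\|\to0$. □

**Proof of Theorem 1(ii).** We generate the data first. We then generate a set $G$ and a parameter for which the matrices in $G$ are exactly clean. Write $R=R(\varepsilon)$.

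*Preliminaries.* Let $\mathcal T$ be the group of lower triangular matrices with positive diagonal. For an index set $H$, let $T_H\in\mathcal T$ be the Cholesky factor of $\bar S_H$. Call $(T_H^{-1}S_jT_H^{-*})_{j\in H}$ the *configuration* of $H$. It is invariant under $\mathcal T$. In a clean sample it is independent of $T_H$, by Basu's theorem.

Write $X\approx X'$ if $\|X-X'\|=o_P(\sqrt v)$. Let $\Gamma_0$ be strictly lower triangular with independent standard complex normal entries, and let $\Gamma=\Gamma_0+\Gamma_0^*$. Call $X$ *nearly normal with variance $\rho$* if it can be coupled with $\Gamma$ so that $X\approx I+\sqrt{\rho/L}\,\Gamma$.

Let $\Sigma_0=I$, and let $h$ and $h'$ be of order $n$. By Bartlett's decomposition, the Cholesky factor $\Lambda$ of an average of $h$ clean matrices has off-diagonal part $\Gamma_0/\sqrt{hL}$. Its diagonal satisfies $E(\Lambda_{ii}-1)^2\le1/(hL)+p^2/(hL)^2$. Hence $\Lambda\approx I+\Gamma_0/\sqrt{hL}$.

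Since $\|\Lambda-I\|=O_P(\sqrt v)$ and $v\to0$, products and inverses may be linearized. Thus $\Lambda\Lambda^*$ is nearly normal with variance $1/h$. For an independent average $\bar S$ of $h'$ clean matrices, $\Lambda^{-1}\bar S\Lambda^{-*}$ is nearly normal with variance $1/h+1/h'$.

Given one nearly normal matrix, we can generate another as follows. Draw $\Gamma$ from its conditional law given the first. Then draw the second from its conditional law given that its own normal matrix equals $\Gamma$, or equals $-\Gamma$. In either case the second has exactly its prescribed distribution.

*The data.* Suppose $\varepsilon>0$. Put
$$n_A=\lfloor n\{1-1/(4\varepsilon)\}_+\rfloor,\quad n_B=m-n_A,\quad n_C=n-2n_A,\quad n_G=n-m,\quad\kappa=\sqrt{n_B/(n-n_A)} .$$
Partition the indices into $C,A_+,A_-$, of sizes $n_C,n_A,n_A$. When $\varepsilon\le1/4$ the sets $A_\pm$ are empty and terms involving them are omitted.

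On $C\cup A_+$ draw a clean sample with mean $I$, and let $\mathbf Y=(T_C^{-1}S_jT_C^{-*})_{j\in A_+}$. From $\mathbf Y$ and fresh randomness generate $\mathbf Y'$, with the same distribution, whose average satisfies $\bar Y'-I\approx-(\bar Y-I)$. Put $S_j=T_CY_j'T_C^*$ on $A_-$. Then
$$\bar S_{A_-}-\bar S_C\approx-(\bar S_{A_+}-\bar S_C).$$
Both $\mathbf Y$ and $\mathbf Y'$ are independent of the configuration of $C$. So the configuration of $C\cup A_-$, like that of $C\cup A_+$, has exactly the clean distribution.

*The parameter.* Independently of the data, choose a uniform sign and a uniform subset $B\subset C$ of size $n_B$. Put $G=(C\setminus B)\cup A_\pm$, which has size $n_G$, and condition on these choices.

The matrix $Z=T_G^{-1}\bar S_BT_G^{-*}$ and the configuration of $G$ are functions of the configuration of $C\cup A_\pm$. Hence, as in a clean sample, they are independent, and $Z$ is nearly normal with variance $1/n_G+1/n_B=1/(\kappa^2n_G)$.

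From $Z$ and fresh randomness generate $\Lambda$, distributed as the Cholesky factor of an average of $n_G$ clean matrices, with $\Lambda\Lambda^*-I\approx\kappa(Z-I)$. Put
$$\Theta=T_G\Lambda^{-1},\qquad\Sigma=\Theta\Theta^*,\qquad W_j=\Theta^{-1}S_j\Theta^{-*}.$$
Since $\Lambda$ is independent of the configuration of $G$, the matrices $(W_j)_{j\in G}$ are exactly a clean sample with mean $I$.

*The loss.* Linearization gives $\Sigma\approx\bar S_G+\kappa(\bar S_G-\bar S_B)\approx\bar S_C+\Xi$, where
$$\Xi=\frac1{1-\kappa}\Big\{\pm\frac{n_A}{n-n_A}(\bar S_{A_+}-\bar S_C)-\kappa(\bar S_B-\bar S_C)\Big\}.$$
Given the data, $\Xi$ has mean zero. It is a contrast in the clean matrices on $C\cup A_+$, and its squared coefficients sum to
$$\frac1{(1-\kappa)^2}\Big\{\frac{n_A}{(n-n_A)n_C}+\kappa^2\Big(\frac1{n_B}-\frac1{n_C}\Big)\Big\}=\frac1{n_C}\,\frac{1+\kappa}{1-\kappa}.$$
If $\varepsilon\le1/4$, then $n_C=n$ and $\kappa\to\sqrt\varepsilon$. Otherwise $n_C/n\to(1-2\varepsilon)/(2\varepsilon)$ and $\kappa\to1-2\varepsilon$. In both cases, on the event of Lemma 4, $\|\Xi\|^2/v\to R$ uniformly in the sign and in $B$.

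Let $\tilde\Sigma$ be any estimate, possibly randomized, and put $X=\tilde\Sigma-\bar S_C$. The quadratic expansion of $\Delta$ gives, uniformly over estimates,
$$\min\{2\Delta(\Sigma,\tilde\Sigma)/v,\,9R\}\ge\min\{\|X-\Xi\|^2/v,\,9R\}-o_P(1).$$
If $\|X\|^2\ge4Rv$, the minimum on the right is at least $R-o(1)$. Otherwise the truncation changes it by $o(1)$, and its conditional mean is $\|X\|^2/v+R+o(1)$. Therefore
$$E\min\{2\Delta(\Sigma,\tilde\Sigma)/v,\,9R\}\ge R-o(1). \tag{A.10}$$

When $\varepsilon=0$, take $C=G=\{1,\dots,n\}$ and draw $\Lambda$ independently of the data. Then $\Xi=-\Gamma/\sqrt{nL}$ is symmetric and independent of the data, with $\|\Xi\|^2/v\to1$ in probability. So (A.10) follows in the same way.

*Passing to a fixed parameter.* Fix $n$ and an estimate $\hat\Sigma$. The group $\mathcal T$ is solvable, hence amenable. So there is a random $A\in\mathcal T$ whose law changes arbitrarily little in total variation under right multiplication by members of a given compact set. This is the Hunt–Stein device; see Bondar and Milnes (1981).

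Choose such an $A$, independent of everything above, so that $(A\Theta,(W_j))$ and $(A,(W_j))$ have laws within $1/n$ in total variation. Apply (A.10) to $\tilde\Sigma=A^{-1}\hat\Sigma((AS_jA^*)_j)A^{-*}$. By the invariance of $\Delta$,
$$E\min\big\{2\Delta\big(AA^*,\hat\Sigma((AW_jA^*)_j)\big)/v,\ 9R\big\}\ge R-o(1).$$
The same bound therefore holds for some fixed value of $A$.

For that value, and given $G$, the matrices $(AW_jA^*)_{j\in G}$ are a clean sample with mean $\Sigma_0=AA^*$. Complete them with independent clean matrices outside $G$. This exhibits $(AW_jA^*)_{j\le n}$ as a clean sample with at most $m$ replacements. □

**Proof of Theorem 3.** For clean vectors $X_j$, the Gram matrix of the $(X_j-\mu)/\sqrt d$ is $I+O_P(\sqrt{n/d})$ in operator norm. Theorem 2 gives the upper bound.

For the lower bound, repeat the last proof with translations in place of $\mathcal T$, centred samples as configurations, and $v=d/n$. The couplings are now explicit. Take $X_{A_-}=2\bar X_C-X_{A_+}$ and $\mu=\bar X_G+\kappa(\bar X_G-\bar X_B)$. Then $\bar X_G-\mu$ is $N(0,I_d/n_G)$ and independent of the centred sample on $G$, and $\mu=\bar X_C+\Xi$ exactly. The remaining steps are unchanged. □

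**Proof of Proposition 1.** Take $\Sigma_0=I$. Lemma 4 gives $\|\bar S_H-I\|^2=(1+o(1))nv/h$ simultaneously for all clean subsamples of size $h$. This proves (i).

For (ii), note that $nv\le p$. Since $L\ge p$, the usual exponential bound for the largest Wishart eigenvalue gives $\max_j\|S_j\|_{op}\le C$ with probability tending to one.

For *TMIL*, replace $m$ matrices by $(1+\theta)I$, where $\theta=\rho\sqrt{p/L}$ and $\rho\le1/4$ is a positive constant. Then $\|\theta I\|^2=\rho^2nv$. A subsample containing $m_H$ replacements has
$$\|\bar S_H-(1+\theta m_H/h)I\|=O(\sqrt v).$$
So every replacement has $\Delta(S_j,\bar S_H)\le C_1\rho^2nv$ for large $n$. Every clean matrix has $\|S_j-\bar S_H\|\ge\sqrt{nv}/2$, and hence $\Delta(S_j,\bar S_H)\ge nv/C_2$. The constants $C_1,C_2$ do not depend on $\rho$.

The optimal subsample consists of the $h$ matrices with the smallest values of $\Delta(S_j,\bar S_H)$. For small $\rho$ it therefore contains all $m$ replacements. Its loss is then at least a constant multiple of $\varepsilon^2nv$.

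For *MILD*, replace $m$ matrices by 0. The clean matrices are positive definite and $m<h$, so the optimal subsample contains all the zeros. Its average is within $O(\sqrt v)$ of $(1-m/h)I$. Its loss is therefore at least a constant multiple of $\varepsilon^2p\ge\varepsilon^2nv$. □

## References

Adamczak, R., Litvak, A.E., Pajor, A., Tomczak-Jaegermann, N., 2011. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. Constructive Approximation 34, 61–88. arXiv:0904.4723.

Bondar, J.V., Milnes, P., 1981. Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 57, 103–128.

Canonne, C., Hopkins, S.B., Li, J., Liu, A., Narayanan, S., 2023. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. In: IEEE Symposium on Foundations of Computer Science.

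Chao, P., Dobriban, E., 2023. Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.

Chen, M., Gao, C., Ren, Z., 2018. Robust covariance and scatter matrix estimation under Huber's contamination model. Annals of Statistics 46, 1932–1960.

Dalalyan, A.S., Minasyan, A., 2022. All-in-one robust estimator of the Gaussian mean. Annals of Statistics 50, 1193–1219.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., Stewart, A., 2019. Robust estimators in high dimensions without the computational intractability. SIAM Journal on Computing 48, 742–864.

Goel, A., Kapralov, M., Khanna, S., 2012. On the communication and streaming complexity of maximum bipartite matching. In: ACM–SIAM Symposium on Discrete Algorithms.

Gupta, S., Hopkins, S.B., Price, E., 2024. Beyond Catoni: sharper rates for heavy-tailed and robust mean estimation. In: Conference on Learning Theory. arXiv:2311.13010.

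Hall, P., Marron, J.S., Neeman, A., 2005. Geometric representation of high dimension, low sample size data. Journal of the Royal Statistical Society, Series B 67, 427–444.

Huber, P.J., 1964. Robust estimation of a location parameter. Annals of Mathematical Statistics 35, 73–101.

Iverson, V., Kamath, G., Mouzakis, A., Smith, A., 2026. Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860.

Karmalkar, S., Klivans, A., Kothari, P., 2019. List-decodable linear regression. In: Advances in Neural Information Processing Systems 32.

Kothari, P.K., Steinhardt, J., Steurer, D., 2018. Robust moment estimation and improved clustering via sum of squares. In: ACM Symposium on Theory of Computing.

Lasserre, J.B., 2001. Global optimization with polynomials and the problem of moments. SIAM Journal on Optimization 11, 796–817.

Lee, J.C.H., Valiant, P., 2022. Optimal sub-Gaussian mean estimation in very high dimensions. In: Innovations in Theoretical Computer Science.

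Lind, J.C., Wiens, D.P., Yohai, V.J., 2013. Robust minimum information loss estimation. Computational Statistics and Data Analysis 65, 98–112.

Peng, T., Neykov, M., 2026. Minimax rates for robust Gaussian mean estimation near the breakdown point under constraints. arXiv:2610.36283.

Qiao, M., Valiant, G., 2018. Learning discrete distributions from untrusted batches. In: Innovations in Theoretical Computer Science.
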